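\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\mx}{mx}
\DeclareMathOperator{\mn}{mn}

\begin{document}

\title{Bounding the Conservativeness of Convex Inner Approximations of Steady-State Security Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex inner approximations of steady-state security regions are often much smaller than the regions themselves. We study how much of this loss is unavoidable, measuring it by the dilation needed to cover the region. Consider an AC network with arbitrary admittances, constrained only by bounds on voltage magnitudes and line angles. We show that a scaled and shifted copy of one explicit polytope is as good as any convex inner approximation, up to a factor that depends only on the sparsity of the graph and the ratio of the angle margins. If the Jacobian averaged along every admissible segment is nonsingular, the best dilation is bounded above and below in terms of two loop gains. The remaining results concern lossless networks with $n$ buses, fixed voltage magnitudes and a common angle limit $\gamma\le1$. For planar networks with susceptance ratio $\kappa$, the worst-case dilation is $\Theta(1+\gamma^2\min\{n,\sqrt{\kappa n}\})$. Around an operating point that uses at most half of each limit, the largest secure cube of injections can be approximated within a factor $4n$. With topology and susceptances unrestricted, a factor $n^{1-\varepsilon}$ is NP-hard to achieve, and every compact set is, to any accuracy, a cross section of a security region.
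\end{abstract}

\section{Introduction}\label{sec:intro}
The steady-state security region of a power system consists of the injections that the network can carry without violating its operating limits. Operators need it to assess renewable uncertainty, to choose corrective actions and to allow decentralized redispatch. The region is defined by nonlinear equations and is generally not convex, so these applications replace it by a convex subset. Every secure injection left out of that subset is transmission capacity that goes unused.

Security regions were introduced in \cite{schweppe}, and fixed point arguments were applied to them in \cite{wu}. Later certificates treat distribution grids \cite{bolognani}, lossless radial networks \cite{simpson}, networks with fixed generator phasors \cite{cuisun} and general quadratic systems \cite{lcss}. Nguyen, Dvijotham and Turitsyn \cite{ndt} gave a construction for the general AC model, which enclosed the nonlinear terms in a box and applied the Brouwer theorem to a polytope of states. It was developed into convex restrictions in \cite{lee}. Recent sufficient conditions for radial and for lossless networks appear in \cite{liu,neupane,bacic}. The cross sections computed in \cite{ndt} cover between $3.6\%$ and $53\%$ of the true ones. Its authors suspected low impedance lines and crude bounds on the nonlinearity, and left the cause open. To our knowledge, the literature does not separate the loss due to a particular certificate from the loss that every method must suffer. There are examples of non-convex regions \cite{hiskens,lesieutre} and special classes of convex ones \cite{dymarsky}, and the conservativeness estimates of \cite{lcss} concern one construction. Exact feasibility is NP-hard \cite{bienstock}, and exact robust feasibility is coNP-hard in the related setting of gas networks \cite{thuerauf}, but neither fact excludes good approximations.

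In this work we bound the loss over all methods. We call the smallest dilation with which some convex subset covers the region its \emph{price of convexity}. For the full AC equations with voltage and angle limits, Theorem~\ref{th:ac} identifies a shape that attains this price up to a factor independent of the size and admittances of the network. The factor is constant for planar networks with comparable angle margins. The shape is the Minkowski \emph{sum} of the linearized region and the box of nonlinear terms, whereas the certificate of \cite{ndt} uses their \emph{difference}. Under a nonsingularity assumption, the theorem also bounds the price from both sides on each individual network.

We then specialize to lossless networks with fixed voltage magnitudes and a common angle limit. Theorem~\ref{th:law} gives the worst-case price for planar networks up to an absolute constant. Theorem~\ref{th:hard} settles the worst-case approximability of the robustness problem posed in \cite{ndt}, around operating points that use at most half of each limit. A network flow computation achieves the factor $4n$, and for unrestricted networks no polynomial-time method achieves $n^{1-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$. Theorem~\ref{th:univ} shows that cross sections can approximate any compact shape. Since this model is a special case of the one in \cite{ndt}, the negative results apply there too.

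\section{Notation and problem formulation}\label{sec:not}
The network is a connected graph with $n$ buses and $m$ lines, with parallel lines merged. Bus $0$ is the slack bus, and every other bus is a generator or a load. The voltages $v_k=V_ke^{j\theta_k}$ and the injections satisfy
\begin{equation}\label{eq:pf}
p_k+jq_k=\sum_l \overline{Y}_{kl}\,v_k\overline{v}_l ,
\end{equation}
where $Y$ is any complex matrix supported on the diagonal and the lines. Losses, shunts and transformers are therefore allowed. As in \cite{ndt}, the angles are real numbers, $\theta_0=0$, and $\theta_e=\theta_k-\theta_l$ for a line $e=(k,l)$. Solutions that wind around a cycle are thus excluded.

The operating limits are centered at a state $(V^\star,\theta^\star)$:
\begin{equation}\label{eq:lim}
|V_k/V_k^\star-1|\le\delta_k,\qquad |\theta_e-\theta_e^\star|\le\gamma_e .
\end{equation}
Here $0<\gamma_e\le1$, $0<\delta_k\le1/2$ at the loads, and $\delta_k=0$ at the other buses. The input vector $u$ lists $p_k$ at the non-slack buses and $q_k$ at the loads. The security region $\Sc$ is the set of inputs for which \eqref{eq:pf} has a solution satisfying \eqref{eq:lim}. No separate generation or thermal limits are imposed.

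We write $X\preceq X'$ if a translate of the set $X$ is contained in $X'$. For a compact convex set $\Cc\subseteq\Sc$, define
\begin{equation}
K(\Cc)=\min\{K\ge1:\Sc\preceq K\Cc\},\quad K^\star=\inf_{\Cc}K(\Cc),
\end{equation}
with $K(\Cc)=\infty$ if no such $K$ exists. The number $K^\star$ is the price of convexity.

Two parameters enter our constants. The first is $\rho=\max_e\gamma_e/\min_e\gamma_e$. The second is the degeneracy $D$, the least integer such that the buses can be ordered with each having at most $D$ earlier neighbors. It never exceeds the maximum degree, and it is at most $5$ for planar networks.

\section{The price of convexity of input-affine systems}\label{sec:gen}
We first work in the abstract setting of \cite{ndt}. Let
\begin{equation}
u=F(x)=Mf(x),\qquad x\in\Ac,
\end{equation}
where $x$ and $u$ have the same dimension, $f$ is a continuously differentiable vector of nonlinear primitives, and $\Ac=\{x:|a_i^\top x|\le1\text{ for all }i\}$ is a bounded polytope. Put $\Sc=F(\Ac)$, $u^\star=F(0)$, $L=f'(0)$ and $J_\star=ML$. The residual $\delta_2f(x)=f(x)-f(0)-Lx$ is enclosed in a box $\Nc=-\Nc$, in the sense that
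\begin{equation}\label{eq:box}
\delta_2f(tx)\in t\Nc\qquad(x\in\Ac,\ 0\le t\le1).
\end{equation}
Our candidate shape is the polytope
\begin{equation}\label{eq:R}
\Rc=J_\star\Ac+M\Nc .
\end{equation}
By \eqref{eq:box}, $\Sc\subseteq u^\star+\Rc$.

Two properties of the system will be used. The box $\Nc$ treats the residuals as if they varied independently. We call it \emph{$\chi$-tight} if they can do so on average:
\begin{equation}\label{eq:tight}
\Nc\preceq\chi\conv f(\Ac).
\end{equation}
Next, let $\mathcal J$ be the set of averaged Jacobians $\int_0^1F'(x+t(x'-x))\,dt$ with $x,x'\in\Ac$. We call the system \emph{regular} if all of them are nonsingular. In that case we define
\begin{gather}
\tau_i(J)=\max_{r\in\Nc}\,a_i^\top J^{-1}Mr,\\
\underline\beta=\max_i\min_{J\in\mathcal J}\tau_i(J),\qquad
\overline\beta=\max_i\max_{J\in\mathcal J}\tau_i(J).
\end{gather}
The number $\tau_i(J_\star)$ is the share of the $i$th limit that the nonlinear terms consume in the self-mapping condition of \cite{ndt}. We call $\underline\beta$ and $\overline\beta$ the lower and upper loop gains. They need not be smaller than one.

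\begin{theorem}\label{th:gen}
The following hold for the system above.
\begin{enumerate}
\item If $\Nc$ is $\chi$-tight, every compact convex $\Cc\subseteq\Sc$ with $K(\Cc)<\infty$ contains a scaled and shifted copy $\Cc'$ of $\Rc$ with $K(\Cc')\le(1+2\chi)K(\Cc)$.
\item If the system is regular, then $u^\star+\Rc/(1+2\overline\beta)\subseteq\Sc$.
\item If both properties hold, then $K^\star\ge\underline\beta/(2\chi)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gen}. The Brouwer theorem is used there for the third part, where it produces a worst-case disturbance.

\section{Steady-state security}\label{sec:ac}
\subsection{The full AC model}
Write $z_k=v_k/v_k^\star=(1+\nu_k)e^{j\vartheta_k}$. The state $x$ lists $\vartheta_k$ at the non-slack buses and $\nu_k$ at the loads, so \eqref{eq:lim} defines $\Ac$. As primitives we take $|z_k|^2$ for each bus and the real and imaginary parts of $z_k\overline z_l$ for each line. Then \eqref{eq:pf} reads $u=Mf(x)$, and all admittances are contained in $M$. On $\Ac$ we have
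\begin{subequations}\label{eq:res}
\begin{align}
\big||z_k|^2-1-2\nu_k\big|&\le\delta_k^2,\\
\big|\mathrm{Re}(z_k\overline z_l)-1-\nu_k-\nu_l\big|&\le\delta_k\delta_l+2\gamma_e^2,\label{eq:re}\\
\big|\mathrm{Im}(z_k\overline z_l)-\vartheta_e\big|&\le2\gamma_e(\delta_k+\delta_l)+\gamma_e^3/6.\label{eq:im}
\end{align}
\end{subequations}
These follow from $1-\cos\vartheta\le\vartheta^2/2$ and $|\sin\vartheta-\vartheta|\le|\vartheta|^3/6$. We take the right-hand sides as the half-widths of $\Nc$. All their terms have degree at least two in the margins, so \eqref{eq:box} holds. The polytope $\Rc$ is described by $O(n+m)$ variables and linear constraints.

\begin{lemma}\label{le:tight}
The box \eqref{eq:res} is $\chi$-tight with $\chi=300\rho^3D^2$.
\end{lemma}

The proof, in Appendix~\ref{app:gen}, correlates random voltages across selected lines. Similar coloring and correlation arguments are used to bound the gap of McCormick relaxations \cite{luedtke} and to beat random assignments in sparse constraint problems \cite{hastad}. Combining the lemma with Theorem~\ref{th:gen} gives our central result.

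\begin{theorem}[Price of convexity]\label{th:ac}
Consider any network \eqref{eq:pf} with the limits \eqref{eq:lim}, and let $\chi=300\rho^3D^2$. Every convex inner approximation $\Cc$ with $K(\Cc)<\infty$ contains a scaled and shifted copy of $\Rc$ whose factor is at most $(1+2\chi)K(\Cc)$. If the network is regular, then
\begin{equation}
\frac{\underline\beta}{2\chi}\le K^\star\le1+2\overline\beta ,
\end{equation}
and $u^\star+\Rc/(1+2\overline\beta)$ is an inner approximation that achieves the upper bound.
\end{theorem}

On sparse networks with comparable angle margins, a shape built from finer enclosures of the nonlinearity can therefore improve on \eqref{eq:R} by a constant factor only. Regularity holds whenever $J_\star$ is nonsingular and the margins are small enough, and it always holds in the model of the next subsection.

\begin{remark}
Let $\beta=\max_i\tau_i(J_\star)\ge1/2$. The self-mapping test on $t\Ac$, with residual box $t^2\Nc$, certifies $u^\star+(t-t^2\beta)J_\star\Ac$. This gives the quadratic bound $K^\star\le4\beta(1+\beta)$. Theorem~\ref{th:ac} is linear in the gain, but it needs the gain over all of $\mathcal J$.
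\end{remark}

\subsection{Lossless networks}\label{sec:lossless}
From now on, a \emph{lossless network} has unit voltage magnitudes at all buses, line susceptances $w_e>0$, and a common limit $|\theta_e|\le\gamma\le1$. Let $\kappa=\max_ew_e/\min_ew_e$. We write $\nabla\theta$ for the vector of line angles. For a line vector $r$, we write $\dv r$ for the net outflows at the non-slack buses when line $e$ carries $w_er_e$. Then
\begin{align*}
\Sc&=\{\dv\sin\nabla\theta:\ \|\nabla\theta\|_\infty\le\gamma\},\\
\Rc&=\{\dv(\nabla\theta+r):\ \|\nabla\theta\|_\infty\le\gamma,\ \|r\|_\infty\le\gamma^3/6\}.
\end{align*}

The loop gain now has a physical meaning. Every $J\in\mathcal J$ is a grounded Laplacian with conductances $w_ec_e$, where $1/2\le\cos\gamma\le c_e\le1$. Send a unit current between the ends of line $e$ in this resistor network, and let $\Lambda_e(c)$ be the sum of the absolute currents on all lines. It is the mean number of lines that the transfer crosses. Appendix~\ref{app:lossless} shows that
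\begin{equation}\label{eq:gain}
\tfrac16\gamma^2\Lambda_e(c)\le\tau_e(J)\le\tfrac13\gamma^2\Lambda_e(c).
\end{equation}
The price of convexity is thus governed by the length of loop flows.

\begin{theorem}[Worst-case law]\label{th:law}
Every lossless network satisfies $\Rc/K\subseteq\Sc\subseteq\Rc$ with
\[K=1+\gamma^2\min\{n,\sqrt{\kappa m}\}.\]
There is an absolute constant $c_0>0$ such that, for all $n\ge16$ and $\kappa\ge1$, some planar lossless network with at most $n$ buses and susceptance ratio $\kappa$ has
\[K^\star\ge c_0\gamma^2\min\{n,\sqrt{\kappa n}\}.\]
\end{theorem}

Planar networks have $m\le3n$, so their worst-case price is $\Theta(1+\gamma^2\min\{n,\sqrt{\kappa n}\})$. The two gains can also be compared on individual networks. On a ring with reactances $X_e=1/w_e$, one has $\Lambda_e=1+(n-2)X_e/\sum_{e'}X_{e'}$ at $c=1$, and varying $c$ changes this by a factor of at most two. Every ring therefore has $K^\star=\Theta(1+\gamma^2X_{\max}/X_{\mathrm{mean}})$.

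\begin{remark}
With losses, no bound in terms of $n$ and $\gamma$ alone exists. Take three buses at unit voltage, a lossless line $(1,0)$ of susceptance $w$, and a line $(2,1)$ of admittance $1-j$. The region contains the curved arc $(1-\cos\theta-\sin\theta,\,1-\cos\theta+\sin\theta)$, $|\theta|\le\gamma$, and lies within distance $w$ of it. As $w\to0$, its area vanishes while that of its convex hull does not, so $K^\star\to\infty$. One line of relatively low impedance can thus defeat every convex method.
\end{remark}

\section{Limits of certification}\label{sec:limits}
\subsection{Robustness certificates}
Many applications need only a secure cube around the current operating point. Fix a rational $\gamma\in(0,1]$. An instance of the robustness problem consists of a lossless network with rational susceptances, a nonempty set $\mathcal I$ of non-slack buses, and a rational injection $p^\circ$ whose solution has all line angles at most $\gamma/2$ in modulus. The \emph{robustness radius} $\lambda^\star$ is the largest $\lambda$ such that $p^\circ+\tilde p\in\Sc$ for every $\tilde p$ supported on $\mathcal I$ with $\|\tilde p\|_\infty\le\lambda$. To approximate it within a factor $K$ means to output a number in $[\lambda^\star/K,\lambda^\star]$.

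The cube is already convex, and each single injection can be tested by convex minimization. Any loss here is therefore computational.

\begin{theorem}[Approximation threshold]\label{th:hard}
The robustness radius can be approximated in polynomial time within a factor $4n$. For every fixed rational $\gamma\in(0,1]$ and every $\varepsilon\in(0,1)$, approximating it within a factor $n^{1-\varepsilon}$ is NP-hard.
\end{theorem}

The proof is in Appendices~\ref{app:lossless} and~\ref{app:circ}. Its starting point is that the phase of a generator connected to two buses slightly favors the larger of their phases. Repetition turns this weak effect into approximate maximum and minimum operations. A cascade of limiters built from them detects the sign of a very small injection, yet stays secure under injections larger by a factor almost equal to its size. These signs are fed to a Boolean formula, which controls the angle across one line. The susceptances have polynomially many bits but are not polynomially bounded in ratio, so we do not claim strong NP-hardness.

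\subsection{Cross sections}
Inner approximations are commonly judged on plots in which a few nodal injections vary. The same construction shows that such plots can look like anything.

\begin{theorem}[Universality]\label{th:univ}
Let $\gamma\in(0,1]$ and $\varepsilon>0$, and let $\Zc\subset\mathbb R^d$ be nonempty and compact. There is a lossless network with $d$ designated buses and fixed injections at the other non-slack buses, such that the set $\Sc'$ of secure injections at the designated buses satisfies
\[\Zc\subseteq\Sc'\subseteq\Zc+[-\varepsilon,\varepsilon]^d .\]
\end{theorem}

In particular, a planar cross section can have arbitrarily many components, however small the angle limit is. Taking for $\Zc$ many disjoint equal squares shows that its largest convex subset can cover an arbitrarily small fraction of its area.

\section{Conclusion}
We have separated three sources of conservativeness. The choice of shape costs only a constant factor on sparse AC networks with comparable angle margins, provided the polytope \eqref{eq:R} is suitably placed and scaled. Convexity itself has a price that, on regular networks, is bounded on both sides by loop gains and can grow linearly with the number of buses. Efficient computation can cost a nearly linear factor even when only a cube is sought.

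Several limitations remain. The constants are large and have not been optimized. The two loop gains may differ, and we give no general algorithm for computing them. The positive results do not cover generation or separate thermal limits. The hard instances have widely spread susceptances and large total angle differences, and it remains open how well the robustness radius can be approximated when both are bounded.

\appendices
\section{Validation of the general bounds}\label{app:gen}
\subsection{Proof of Theorem \ref{th:gen}}
\emph{Part 1.} Let $\Omega=\conv f(\Ac)$. By \eqref{eq:box}, $Lx\in f(x)-f(0)+\Nc$ for $x\in\Ac$. Together with \eqref{eq:tight}, this gives
\[L\Ac+\Nc\preceq\Omega+2\Nc\preceq(1+2\chi)\Omega .\]
Apply $M$ and use $M\Omega=\conv\Sc\preceq K(\Cc)\Cc$. We obtain $\Rc\preceq(1+2\chi)K(\Cc)\Cc$. Hence $\Cc$ contains a translate $\Cc'$ of $\Rc/((1+2\chi)K(\Cc))$. The bound on $K(\Cc')$ follows from $\Sc\preceq\Rc$.

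\emph{Part 2.} Fix $0<t<1/(1+2\overline\beta)$ and $u=u^\star+t(J_\star x^0+Mr^0)$ with $x^0\in\Ac$ and $r^0\in\Nc$. By \eqref{eq:box},
\[u-F(tx^0)=M\big(tr^0-\delta_2f(tx^0)\big)=2tMr\]
for some $r\in\Nc$. Consider the set of $\lambda\in[0,1]$ for which $F(tx^0)+2\lambda tMr\in\Sc$. It is closed and contains $0$. Suppose $\lambda$ belongs to it, with solution $x\in\Ac$. Then $J(x-tx^0)=2\lambda tMr$ for some $J\in\mathcal J$, so
\[|a_i^\top x|\le t+2t\overline\beta<1\quad\text{for all }i.\]
Thus $x$ is interior to $\Ac$. Since $F'(x)\in\mathcal J$ is nonsingular, the inverse function theorem shows that the set is also relatively open. It therefore contains $1$, and $u\in\Sc$. The case $t=1/(1+2\overline\beta)$ follows because $\Sc$ is closed.

\emph{Part 3.} Let $\Cc\subseteq\Sc$ be compact and convex with $K=K(\Cc)<\infty$, and put $\epsilon=1/(\chi K)$. By \eqref{eq:tight}, $M\Nc\preceq\chi K\Cc$, so $u^0+\epsilon M\Nc\subseteq\Sc$ for some $u^0$. Regularity makes $F$ injective on the compact set $\Ac$. Hence $x(r)=F^{-1}(u^0+\epsilon Mr)$ is continuous on $\Nc$, and so is the averaged Jacobian $J(r)$ between $x(0)$ and $x(r)$. Fix $i$ and put $g(r)^\top=a_i^\top J(r)^{-1}M$. Then
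\[\epsilon\,g(r)^\top r=a_i^\top\big(x(r)-x(0)\big)\le2 .\]
The map that sends $r$ to the Euclidean projection of $r+g(r)$ onto $\Nc$ has a fixed point $\hat r$ by the Brouwer theorem. At that point $g(\hat r)^\top(r-\hat r)\le0$ for all $r\in\Nc$, that is, $g(\hat r)^\top\hat r=\tau_i(J(\hat r))$. Consequently $\min_J\tau_i(J)\le2\chi K$ for every $i$. \qed

\subsection{Proof of Lemma \ref{le:tight}}
Order the buses so that each has at most $D$ earlier neighbors, and color them greedily with $D+1$ colors so that neighbors differ. For each color and each $i\le D$, form the \emph{class} of lines that join a bus of that color to its $i$th earlier neighbor. Call the former bus the follower and the latter the leader. The classes partition the lines.

Split the coordinates of $f$ into groups. One group consists of all $|z_k|^2$. Each class contributes a group of real parts and a group of imaginary parts. There are at most $1+2D(D+1)\le5D^2$ groups. Let $\Nc_G$ be the part of $\Nc$ supported on the group $G$. We show that
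\begin{equation}\label{eq:group}
\Nc_G\preceq60\rho^3\,\Omega,\qquad\Omega=\conv f(\Ac).
\end{equation}
Summing over the groups then proves the lemma. We use that $\Omega$ contains the mean of $f$ under every random admissible state.

For the first group, set all $\vartheta_k=0$ and take the $\nu_k$ independent and symmetric, with arbitrary variances in $[0,\delta_k^2]$. Then $\mathbb E z_k\overline z_l=1$ on all lines, while the numbers $\mathbb E|z_k|^2$ fill the intervals $[1,1+\delta_k^2]$ independently. Hence $\Nc_G\preceq2\Omega$.

For the other groups, let $\gamma=\min_e\gamma_e$. Give each bus three independent uniform signs $\xi_k^1,\xi_k^2,\xi_k^3$, and put
\[z_k=(1+\delta_k\xi_k^1)\exp\!\big(j\tfrac\gamma4\,\xi_k^2(1+\xi_k^3)\big).\]
All phases lie in $[-\gamma/2,\gamma/2]$. The state is therefore admissible after a common rotation, which does not change $f$. The coefficients $\hat z_k^{\,a}=\mathbb E[z_k\xi_k^a]$ are
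\[\hat z_k^1=\delta_k\cos^2\tfrac\gamma4,\quad \hat z_k^2=\tfrac j2\sin\tfrac\gamma2,\quad \hat z_k^3=-\sin^2\tfrac\gamma4 .\]
Their moduli are at least $0.9\delta_k$, $\gamma/5$ and $\gamma^2/17$.

Fix a class. On each of its lines, overwrite one sign of the follower with plus or minus one sign of the leader. A follower has only one line in the class and is never a leader, so every $z_k$ keeps its distribution. Two followers are never adjacent, so the ends of each line outside the class remain independent. On a line $(k,l)$ of the class with $\xi_l^b=\pm\xi_k^a$, conditioning on the shared sign gives
\[\mathbb E z_k\overline z_l=\mathbb Ez_k\,\mathbb E\overline z_l\pm\hat z_k^{\,a}\,\overline{\hat z_l^{\,b}} .\]
The choices $(a,b)=(1,1),(2,2)$ give real increments of modulus at least $0.81\delta_k\delta_l$ and $\gamma^2/25$. The larger is at least the right side of \eqref{eq:re} divided by $60\rho^3$. The choices $(1,2),(2,1),(3,2)$ give imaginary increments of modulus at least $0.18\gamma\delta_k$, $0.18\gamma\delta_l$ and $\gamma^3/85$. The largest is at least the right side of \eqref{eq:im} divided by $60\rho^3$.

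The choices and signs can be made separately on each line of the class. For each of the two groups, we thus obtain all vertices of a box that contains a translate of $\Nc_G/(60\rho^3)$. This proves \eqref{eq:group}. \qed

\section{Estimates for lossless networks}\label{app:lossless}
The identity in the next lemma is the reciprocity principle for resistor networks. The quantity $\max_e\Lambda_e$ is the norm of the cutset projection used in the synchronization tests of \cite{jafarpour}.

\begin{lemma}\label{le:transfer}
Let $c\in[1/2,1]^m$, and let $I$ be the currents of a unit transfer across line $e$ with conductances $w_{e'}c_{e'}$. If $\dv(c\nabla x)=\dv r$, then
\begin{equation}\label{eq:recip}
(\nabla x)_e=\sum_{e'}I_{e'}r_{e'}/c_{e'} .
\end{equation}
Moreover, $\Lambda_e(c)=\|I\|_1\le\min\{n,\sqrt{2\kappa m}\}$.
\end{lemma}
\begin{proof}
Write $I=wc\nabla h$ with $h_0=0$, where products are taken line by line. Summing over lines gives
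\[(\nabla x)_e=\sum I\,\nabla x=h^\top\dv(c\nabla x)=\sum w\,r\,\nabla h,\]
which is \eqref{eq:recip}. The current runs from higher to lower potential, so it is a convex combination of unit flows on simple paths. Hence $\|I\|_1\le n$. Its energy $\sum I^2/(wc)$ is the effective resistance across $e$, which is at most $2/w_e$. The Cauchy--Schwarz inequality gives $\|I\|_1^2\le(2/w_e)\sum w\le2\kappa m$.
\end{proof}

Maximizing \eqref{eq:recip} over $\|r\|_\infty\le\gamma^3/6$ and dividing by $\gamma$ yields \eqref{eq:gain}.

\begin{proof}[Proof of Theorem \ref{th:law}]
By \eqref{eq:gain} and Lemma~\ref{le:transfer}, $2\overline\beta\le\gamma^2\min\{n,\sqrt{\kappa m}\}$. The first claim follows from Theorem~\ref{th:ac}.

For the second, put $N=\lfloor\frac12\min\{n,\sqrt{\kappa n}\}\rfloor\ge2$ and $P=\lceil N/\kappa\rceil$. Join two buses by a line $e$ of susceptance $1$ and by $P$ disjoint paths, each made of $N$ lines of susceptance $\kappa$. This planar network has $D=2$ and at most $PN+1\le N^2/\kappa+N+1\le n$ buses. For every $c$, the paths have total conductance at least $P\kappa/(2N)\ge1/2$, while $e$ has conductance at most $1$. At least one third of a transfer across $e$ therefore uses the paths, and $\Lambda_e(c)\ge N/3$. Thus $\underline\beta\ge\gamma^2N/18$, and Theorem~\ref{th:ac} applies with $\chi=1200$.
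\end{proof}

To treat insecure injections as well, let $\psi$ equal the sine on $[-\gamma,\gamma]$ and continue it affinely with slope $\cos\gamma$. Then $1/2\le\psi'\le1$. For every $p$, the equation $\dv\psi(\nabla\theta)=p$ has a unique solution $\theta(p)$, since it is the stationarity condition of a strongly convex function. It follows that $p\in\Sc$ if and only if $\|\nabla\theta(p)\|_\infty\le\gamma$.

\begin{lemma}\label{le:comp}
If $p=\dv(\psi(\nabla\hat\theta)+r)$, then $\|\nabla\theta(p)-\nabla\hat\theta\|_\infty\le2n\|r\|_\infty$.
\end{lemma}
\begin{proof}
Put $x=\theta(p)-\hat\theta$. By the mean value theorem, $\dv(c\nabla x)=\dv r$ for some $c\in[1/2,1]^m$. Apply Lemma~\ref{le:transfer}.
\end{proof}

\begin{proof}[Proof of the first claim of Theorem \ref{th:hard}]
Let $\lambda_0$ be the minimum of $w(\partial B)/|B\cap\mathcal I|$ over sets $B$ of non-slack buses that meet $\mathcal I$. Here $w(\partial B)$ is the total susceptance of the lines leaving $B$. By the max-flow min-cut theorem, $\lambda_0$ is the largest uniform injection on $\mathcal I$ of the form $\dv r$ with $\|r\|_\infty\le1$, so a linear program computes it. By the same theorem, every $\tilde p$ in the cube of radius $\lambda$ equals $\dv r$ for some $r$ with $\|r\|_\infty\le\lambda/\lambda_0$.

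Lemma~\ref{le:comp} with $\hat\theta=\theta(p^\circ)$ now gives $\lambda^\star\ge\gamma\lambda_0/(4n)$. Conversely, under a secure injection the net flow out of $B$ is at most $\gamma w(\partial B)$ in modulus. Comparing two opposite corners of the cube gives $\lambda^\star\le\gamma\lambda_0$.
\end{proof}

\section{Networks that compute}\label{app:circ}
Throughout this appendix, $\sigma=\gamma/8$ and $E=\lceil2/\sigma\rceil$.

\subsection{Circuits and their realization}
A \emph{circuit} with inputs $u\in[-2,2]^d$ is a list of nodes carrying real values. The first node is the ground, with value $0$. It is followed by input nodes with values $N\psi^{-1}(u_i)$. Every further node is a \emph{gate}, whose value is computed from the values $a,b$ of two earlier nodes, possibly the same one:
\begin{equation}\label{eq:gate}
G_{N,s}(a,b)=\frac{a+b}2+N\arcsin\frac{s}{\cos\frac{a-b}{2N}} .
\end{equation}
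Each input node and gate has its own integer $N\ge1$, and each gate has a parameter $|s|\le\sigma$. The circuit is \emph{valid} at $u$ if $|a-b|\le2\sigma N$ at every gate. A circuit may also have \emph{probes}, which are pairs of nodes. The reading of a probe is the modulus of the difference of their values. The size of a circuit is the sum of all integers $N$ and the number of probes.

\begin{lemma}\label{le:real}
For every circuit there is a lossless network, with $O(\text{size})$ buses, injections $u_i$ at $d$ designated buses and fixed injections at the other non-slack buses, that has the following properties.
\begin{enumerate}
\item If the circuit is valid at $u$, $\|u\|_\infty\le\sigma$, and all probes read at most $\gamma/4$, then all line angles are at most $\gamma/2$ in modulus.
\item If the circuit is valid at $u$ and some probe reads at least $2\gamma$, then $u$ is insecure.
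\item If $\|u\|_\infty>2$, then $u$ is insecure.
\end{enumerate}
For rational $\gamma$, the network has rational data and can be built in time polynomial in the size, given the parameters $s$ to inverse polynomial accuracy.
\end{lemma}
\begin{proof}
The ground is the slack bus. An input node is the end of a chain of $N$ lines of susceptance $1$ that starts at the slack, and it receives the injection $u_i$. Give these lines level $0$. Number the gates, and after them the probes, by levels $g=1,2,\ldots$. Let $n$ be the final number of buses, and put $\eta=\sigma/(40n^2)$.

Gate $g$ is a new bus joined to each of its two arguments by a chain of $N$ lines of susceptance $\eta^g$. Its injection is $2\eta^gs'$, where $s'$ is rational and $|s'-s|\le\eta$. Probe $g$ is a single line of susceptance $\eta^g$. Interior buses of chains have no injection. Parallel lines may be merged afterwards without changing the equations.

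Suppose the circuit is valid at $u$. Let $\hat\theta$ equal the circuit values at the nodes and be linear along each chain. At a gate, put $x=(a-b)/(2N)$ and $A=\arcsin(s/\cos x)$. Then $|x|\le\sigma$ and $|A|\le2\sigma$. The line angles on its two chains are $A-x$ and $A+x$, at most $3\sigma$ in modulus, and
\[\sin(A-x)+\sin(A+x)=2\sin A\cos x=2s .\]
The angles on input chains are at most $2|u_i|\le4$ in modulus, so those on probes are at most $4n$.

The flows $w\psi(\nabla\hat\theta)$ therefore balance the injections up to two kinds of mismatch. Element $g$ leaves at most $8n\eta^g$ in total at its two arguments, which we route to the slack along simple paths of levels below $g$. Rounding leaves at most $2\eta^{g+1}$ at the bus of gate $g$, which we route along a simple path of levels at most $g$. A line of level $i$ receives at most
\[\sum_{g>i}8n\eta^g+\sum_{g\ge i}2\eta^{g+1}\le20n\eta^{i+1}.\]
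Lemma~\ref{le:comp} thus applies with $\|r\|_\infty\le20n\eta$. The true line angles differ from those of $\hat\theta$ by at most $40n^2\eta=\sigma$, which proves the first two properties. The third holds because the total susceptance at an input bus is at most $1+2\sum_{g\ge1}\eta^g<2$.
\end{proof}

We record some properties of \eqref{eq:gate} on the strip where it is valid. For $s=0$ the gate is the average of its arguments. For $a=b$ it adds the constant $N\arcsin s$, so any shift $c$ is available at size $O(1+|c|/\sigma)$. Multiplying all integers $N$ in a group of gates by an integer $U$ replaces the computed function $T(y)$ by $UT(y/U)$.

Since $dA/dx=\tan A\tan x$ has modulus below one, the two partial derivatives of $G_{N,s}$ are positive and sum to one. The gate is thus nondecreasing and $1$-Lipschitz in the maximum norm. For $s\ge0$ it is also convex, because the secant is convex and the arcsine is convex and increasing on $[0,1)$.

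\subsection{Maxima and limiters}
The next proof uses a discrete form of the Hopf--Cole transformation \cite{hopf}. The error $E$ does not depend on the range $R$.

\begin{lemma}\label{le:max}
For every $R\ge1$, gates of total size polynomial in $R$, valid for $|a-b|\le R$, compute a convex nondecreasing function with
\[\max(a,b)-E\le\mx(a,b)\le\max(a,b).\]
Reversing the signs of all parameters $s$ gives the concave nondecreasing function $\mn(a,b)=-\mx(-a,-b)$, which lies between $\min(a,b)$ and $\min(a,b)+E$.
\end{lemma}
\begin{proof}
Let $\Gamma=G_{1,\sigma}-\arcsin\sigma$, which takes two gates. Since $\Gamma(a,a)=a$, monotonicity gives $\Gamma\le\max(a,b)$. With $x=(a-b)/2$,
\[\Gamma(a,b)-\frac{a+b}2\ge\sigma(\sec x-1)\ge\frac{\sigma x^2}2\ge\frac{\ln\cosh\sigma x}{\sigma},\]
and therefore
\begin{equation}\label{eq:hopf}
e^{\sigma\Gamma(a,b)}\ge\tfrac12\big(e^{\sigma a}+e^{\sigma b}\big).
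\end{equation}

Let $H\ge2$ be the least power of two with $R\le2\sigma H$, and let $k=16H^2$. Repeated averaging produces $H+1$ equally spaced values from $a$ to $b$. Pad them symmetrically with copies of $a$ and $b$ to a row $h_0,\ldots,h_k$. Form the next row from the values $\Gamma(h_i,h_{i+1})$, and continue until one value remains. Call it $\mx(a,b)$.

Neighbors in the first row differ by at most $2\sigma$. The Lipschitz property preserves this bound, so all gates are valid. The result is convex, nondecreasing and at most $\max(a,b)$. By \eqref{eq:hopf},
\[e^{\sigma\mx(a,b)}\ge\sum_{i=0}^k2^{-k}\binom ki e^{\sigma h_i}.\]
Each weight is at most $k^{-1/2}$, so the $H-1$ interior values have total weight at most $1/4$. The copies of $a$ and those of $b$ thus each have weight at least $3/8>e^{-2}$. Hence $\mx(a,b)\ge\max(a,b)-2/\sigma$.
\end{proof}

\begin{lemma}\label{le:probe}
Let $\alpha_1,\alpha_2$ be expressions in node values of modulus at most $R$, formed with $\ell$ binary minima and maxima in total. One can add valid gates, of size polynomial in $R$ and $\ell$, and a probe that reads at most $\gamma/4$ when $\alpha_1\le\alpha_2$ and at least $2\gamma$ when $\alpha_1-\alpha_2\ge34(\ell+1)E$.
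\end{lemma}
\begin{proof}
Compute $\max(\alpha_1,\alpha_2)$ and $\alpha_2$ with the gates of Lemma~\ref{le:max}, using the range $2R+2(\ell+1)E$. Each operation adds an error of at most $E$. The difference of the two results is therefore within $\Delta=2(\ell+1)E$ of $\max(\alpha_1-\alpha_2,0)$. Choose $i$ with $\gamma/8<2^{-i}\Delta\le\gamma/4$. Replace the first result $i$ times by its average with the second, and place the probe between them.
\end{proof}

\begin{lemma}[Sign detector]\label{le:sign}
Fix an integer $Q\ge4$. For all integers $U,t\ge1$, there is a circuit of size $O(UQ^t)$ with one input $u$ and an output $y$, valid for all $|u|\le2$, such that:
\begin{enumerate}
\item $|y|\le6EU$, and $y$ has the sign of $u$, with $y=0$ at $u=0$;
\item $|y|\ge EU/2$ whenever $|u|\ge\lambda_1:=\frac E2(4/Q)^t$.
\end{enumerate}
The implied constant and the finite set of gate parameters used depend only on $\gamma$ and $Q$.
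\end{lemma}
\begin{proof}
Use Lemma~\ref{le:max} with $R=6EQ+9E$. For $|y|\le6EQ$, define the limiter
\[T(y)=\mn\big(\mx(y,-4E),\,4E\big)-T_0,\]
where $T_0$ is chosen so that $T(0)=0$. The constants $\pm4E$ are shifts of the ground. The error bounds give $|T_0|\le E$ and $|T|\le6E$.

The convex function $\mx(\cdot,-4E)$ is at most $-4E$ at $-4E$ and at least $-3E$ at $-2E$. Its slope to the right of $-2E$ is therefore at least $1/2$. Symmetrically, $\mn(\cdot,4E)$ has slope at least $1/2$ to the left of $2E$. Since $\mx(y,-4E)\le2E$ for $y\le2E$, the slope of $T$ on $[-2E,2E]$ is at least $1/4$. As $T$ is nondecreasing, it preserves signs and
\begin{equation}\label{eq:slope}
|T(y)|\ge\tfrac14\min\{|y|,2E\}.
\end{equation}

Put $U_i=UQ^{t-i}$, and define
\[y_0=U_0\psi^{-1}(u),\qquad y_i=U_i\,T(y_{i-1}/U_i)\quad(1\le i\le t).\]
Then $|y_i|\le6EU_i$ for all $i\ge0$, so each stage is valid. The sizes of the stages form a geometric series with sum $O(U_0)$. If $|u|\ge\lambda_1$, then $|y_0|\ge\frac E2U4^t$. By \eqref{eq:slope} and $Q\ge4$, induction gives $|y_i|\ge\frac E2U4^{t-i}$. Take $y=y_t$.
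\end{proof}

\subsection{Proof of the hardness claim of Theorem \ref{th:hard}}
We reduce from satisfiability. Given a formula in conjunctive normal form, introduce a value $y_b$ for each literal $b$, and set
\[\alpha_1=\min_{\text{clauses }C}\ \max_{b\in C}y_b,\qquad \alpha_2=\max_{\text{variables }b}\min(y_b,y_{\neg b}).\]
If $\alpha_1>\alpha_2$, the literals with $y_b\ge\alpha_1$ meet every clause and contain no complementary pair, so the formula is satisfiable.

Let $\ell$ be the number of binary operations in these expressions. Put $U=34(\ell+1)$ and $Q=\lceil4^{2/\varepsilon}\rceil$. Let each $y_b$ be the output of its own sign detector with input $u_b$, and add the probe of Lemma~\ref{le:probe}. Realize this circuit by Lemma~\ref{le:real}. Take for $\mathcal I$ the input buses and for $p^\circ$ the injection at $u=0$. There $\alpha_1=\alpha_2=0$, so all line angles are at most $\gamma/2$, as required.

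The network has $n\le\Pi Q^t$ buses, where $\Pi\ge1$ is polynomial in the length of the formula and independent of $t$. Choose the least $t$ with $Q^{t\varepsilon/2}\ge E\Pi/\sigma$. Then $n$ is polynomially bounded. The gate parameters are fixed compositions of elementary functions, so the reduction runs in polynomial time. Moreover,
\[\frac{\sigma}{\lambda_1}=\frac{2\sigma}{E}\Big(\frac Q4\Big)^t\ge\frac{2\sigma}{E}\,Q^{t(1-\varepsilon/2)}\ge2\Pi Q^{t(1-\varepsilon)}>n^{1-\varepsilon}.\]

If the formula is unsatisfiable, then $\alpha_1\le\alpha_2$ for all inputs, and $\lambda^\star\ge\sigma$. If it is satisfiable, take $u_b=\lambda_1$ on the true literals of a satisfying assignment and $u_b=-\lambda_1$ on the false ones. Then $\alpha_1-\alpha_2\ge EU=34(\ell+1)E$, so this input is insecure and $\lambda^\star<\lambda_1$. An approximation within $n^{1-\varepsilon}$ distinguishes the two cases. \qed

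\subsection{Proof of Theorem \ref{th:univ}}
Multiplying all susceptances and injections by a common factor rescales $\Sc'$, so we may assume $\Zc\subseteq[-\sigma,\sigma]^d$. Distances are taken in the maximum norm. Let $\mathcal B$ be the set of points of $[-2,2]^d$ at distance at least $\varepsilon$ from $\Zc$. Choose a finite set of centers in $\mathcal B$ such that each point of $\mathcal B$ is within $\varepsilon/8$ of one of them.

Use the input nodes $y_i(u)=N\psi^{-1}(u_i)$ and the ground $y_0=0$. Put $r=N\varepsilon/2$, with $N$ so large that $r\ge34(2d+1)E$. For each center $c$, use shifts and Lemma~\ref{le:probe} to add a probe for
\begin{align*}
\alpha_1&=\min_{0\le i\le d}\big(y_i(u)-y_i(c)+r\big),\\
\alpha_2&=\max_{0\le i\le d}\big(y_i(u)-y_i(c)-r\big).
\end{align*}
Since the index $0$ is included and $1\le(\psi^{-1})'\le2$,
\[2r-4N\|u-c\|_\infty\le\alpha_1-\alpha_2\le2r-N\|u-c\|_\infty .\]
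For $u\in\Zc$, every probe has $\alpha_1\le\alpha_2$. For $u\in\mathcal B$, some probe has $\alpha_1-\alpha_2\ge r$. By Lemma~\ref{le:real}, all points of $\Zc$ are secure, while the points of $\mathcal B$ and those outside $[-2,2]^d$ are not. \qed

\end{document}
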